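# Unique factorization of strongly nonlinear bi-Lipschitz chains with Gaussian noise, and identifiability of the Euler-Maruyama likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a chain $X_k=F_k(X_{k-1})+\varepsilon_k$ in $\mathbf R^d$ with bi-Lipschitz maps and independent non-degenerate Gaussian noises. We prove that the law of $X_m$ given $X_0$ determines $F_1$ up to an affine map. Among chains whose later maps are strongly nonlinear, it determines the number of steps, all the maps and all the noise covariances, up to affine changes of the unobserved variables. Strong nonlinearity means "not affine" when $d=1$, and it is generic in every dimension. We deduce that the $m$-step Euler-Maruyama density over a time $\Delta$ identifies a strongly nonlinear or asymptotically linear drift $b$, together with a constant diffusion matrix, within the class $\Delta\,\mathrm{Lip}(b)<m\sin(\pi/m)$. This constant is optimal for $d\ge2$. For such drifts we also obtain an averaged form of the identifiability hypothesis which Kohatsu-Higa, Vayatis and Yasuda considered for the Ornstein-Uhlenbeck process.

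## 1 Introduction

The Bayesian estimator for a discretely observed diffusion involves a transition density which is rarely known. A common remedy is to insert $m-1$ unobserved points between two observations and to use the density of the Euler-Maruyama approximation (Pedersen [13], Elerian et al. [3], Cano et al. [2]). The resulting likelihood is useful only if it distinguishes different coefficients.

Kohatsu-Higa et al. [9, 10] make this requirement explicit. Their Assumption (A) (4) asks for identifiability of the exact density and also of all its smoothed Euler-Maruyama approximations. In [9] they treat the Ornstein-Uhlenbeck process (OU process), where all these laws are Gaussian, and they leave other examples open. For a nonlinear drift the approximate density is an iterated integral without a closed form. The question is then whether a product of Markov kernels determines its factors.

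For linear Gaussian dynamics it does not, because a matrix has many roots. This is the aliasing problem of Phillips [14] and Hansen and Sargent [6]. Gong et al. [5] and Tank et al. [15] restore identifiability for subsampled linear autoregressions by assuming non-Gaussian noise. For exact diffusion kernels, Hansen and Scheinkman [7] and Nickl [12] use reversibility, which the Euler-Maruyama chain generally lacks. Closest to our setting, Khemakhem et al. [8] identify one hidden layer by deconvolving the last noise and comparing exponential families. With several hidden layers, no exponential family remains after the deconvolution. Fefferman [4] recovers generic deterministic sigmoidal networks from their complex singularities. We know of no earlier factorization theorem for several noisy layers with arbitrary unknown bi-Lipschitz maps.

In this paper we consider

$$X_k=F_k(X_{k-1})+\varepsilon_k,\qquad \varepsilon_k\sim N(0,\Sigma_k),\qquad k=1,\dots,m, \tag{1}$$

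with bi-Lipschitz maps $F_k$. The law of $X_m$ given $X_0$ always determines $F_1$ up to an affine map (Theorem 1). Among chains whose later maps are strongly nonlinear, it determines the whole chain up to affine changes of $X_1,\dots,X_{m-1}$ (Theorem 2). Neither stationarity nor further smoothness is needed, and the maps may differ from step to step.

The main idea is that the later steps shrink a Hermite function of degree $n$ by a factor of at most $C^n$. This is enough to show that any ambiguity in the first step preserves the class of entire functions of growth $e^{C|z|^2}$, and only affine maps do so. We borrow the frequency quotient from the theory of backward uniqueness (Agmon and Nirenberg [1]), a duality argument from control theory (Lebeau and Robbiano [11]), and Bernstein's classical method of analytic continuation by rapidly convergent approximations. We do not treat state-dependent noise or non-invertible true dynamics.

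Section 2 gives the framework and the general theorems, which are proved in Section 3. Section 4 applies them to the Euler-Maruyama approximation and the Bayesian estimator. Auxiliary calculations are collected in Section 5.

## 2 Framework and General Theorems

### 2.1 Framework

We write $g_\Sigma$ for the density of $N(0,\Sigma)$ and $G_\Sigma$ for convolution with this law. The linear parts of affine maps $\Phi,\Phi_k$ are denoted by $B,B_k$. We call $\Phi$ a *$\Sigma$-isometry* if $B\Sigma B^T=\Sigma$. A map is *asymptotically linear* if it equals $Ax+o(|x|)$ at infinity for some matrix $A$. Positive constants $c,C$ may change from line to line.

**(i). (Chain)** A chain $\mathcal X=(F_k,\Sigma_k)_{k\le m}$ is given by (1), with continuous maps $F_k:\mathbf R^d\to\mathbf R^d$, positive definite matrices $\Sigma_k$ and independent noises. Its *transition density* $q(x,\cdot)$ is the density of $X_m$ when $X_0=x$. The chain is *bi-Lipschitz* if all its maps are. Such maps are onto, by invariance of domain.

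**(ii). (Affine equivalence)** Two chains $\mathcal X,\mathcal X'$ are *affinely equivalent* if $m=m'$ and there are invertible affine maps $\Phi_0,\dots,\Phi_m$ such that

$$\Phi_0=\Phi_m=\mathrm{id},\qquad F_k'\circ\Phi_{k-1}=\Phi_k\circ F_k,\qquad \Sigma_k'=B_k\Sigma_kB_k^T. \tag{2}$$

This is the change of variables $X_k'=\Phi_k(X_k)$, so equivalent chains have the same transition density.

**(iii). (Strong nonlinearity)** For a Lipschitz map $F$ and a non-degenerate Gaussian vector $Z$, set

$$\chi(\xi,\zeta)=E\left[e^{i\xi\cdot Z+i\zeta\cdot F(Z)}\right].$$

We call $F$ *degenerate* if there is a non-empty open cone $\mathcal C$ such that, for every such $Z$ and every $R>0$, there are $c,C>0$ with

$$|\chi(\xi,\zeta)|\le Ce^{-c|\xi|^2},\qquad \xi\in\mathcal C,\ |\zeta|\le R. \tag{3}$$

Otherwise $F$ is *strongly nonlinear*.

Affine maps are degenerate. Degeneracy is preserved by composition with invertible affine maps on either side. It is also preserved by adding an affine map, since this shifts $\xi$ by a bounded amount and one may shrink the cone.

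**Proposition 1.**

(i). *If $d=1$, a Lipschitz map is strongly nonlinear if and only if it is not affine.*

(ii). *Let $F$ be Lipschitz, and let $\psi\not\equiv0$ be Lipschitz with compact support. Then $F+t\psi$ is strongly nonlinear for all but countably many $t\in\mathbf R$.*

(iii). *Let $\psi(x)=(\psi_1(x_1),\dots,\psi_d(x_d))$, where each $\psi_j$ is $\tanh$, $\sin$ or $|\cdot|$. Then $Ax+M_1\psi(M_2x+x_0)$ is strongly nonlinear whenever $M_1,M_2$ are invertible.*

The proof is in Section 5.2.

### 2.2 General Theorems

**Theorem 1.** (First step) *Let $\mathcal X$ be a bi-Lipschitz chain and $\mathcal X'$ any chain, of any length. If $q(x,\cdot)=q'(x,\cdot)$ for all $x$ in a non-empty open set $O$, then $F_1'=\Phi\circ F_1$ on $O$ for an invertible affine map $\Phi$.*

**Theorem 2.** (Unique factorization) *Let $\mathcal X,\mathcal X'$ be bi-Lipschitz chains with the same transition density. Assume one of the following.*

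(a). *All the maps $F_k,F_k'$ with $k\ge2$ are strongly nonlinear.*

(b). *$m=m'$, and $\Sigma_k=\Sigma_k'$ and $F_k(x)-F_k'(x)=o(|x|)$ for all $k$.*

*Then $\mathcal X$ and $\mathcal X'$ are affinely equivalent.*

**Corollary 1.** (Subsampled autoregressions) *Let $F$ be bi-Lipschitz and strongly nonlinear, and let $F'$ be continuous. Suppose that $m$ steps of $(F,\Sigma)$ and $m'$ steps of $(F',\Sigma')$ have the same transition density. Then $m=m'$, $\Sigma=\Sigma'$, and (2) holds with $\Sigma$-isometries. If the only pair of $\Sigma$-isometries with $\Phi\circ F\circ\Psi=F$ is the trivial one, then $F'=F$.*

*Proof.* By Theorem 1, $F'=\Phi_1\circ F$. Thus $F'$ is bi-Lipschitz and strongly nonlinear, and Theorem 2 applies. Taking $k=m$ in (2) gives $\Sigma'=\Sigma$ and $\Phi_1\circ F\circ\Phi_{m-1}=F$. □

*Remark 1.* (i). A step with $k\ge2$ and $F_k$ affine can be merged with the preceding step. So for $d=1$, Theorem 2 and Proposition 1 describe all coincidences between transition densities of bi-Lipschitz chains.

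(ii). For $d\ge2$, "strongly nonlinear" cannot be replaced by "not affine". If $f$ is a non-affine bi-Lipschitz map of $\mathbf R$, the following chains in $\mathbf R^2$ have the same transition density:

$$(\mathrm{id},2I),\ (f\times f,2I)\qquad\text{and}\qquad(\mathrm{id},\mathrm{diag}(2,1)),\ (f\times\mathrm{id},I),\ (\mathrm{id}\times f,\mathrm{diag}(1,2)).$$

## 3 Proofs of the General Theorems

### 3.1 A Lower Bound for the Later Steps

Let $\mathcal X$ be bi-Lipschitz, and let $\|\cdot\|$ be the norm of the complex space $L^2(\mathbf R^d)$. For a bi-Lipschitz map $F$, the push-forward $F_\#\rho=(\rho\circ F^{-1})|\det DF^{-1}|$ is an isomorphism of $L^2$. Set

$$T_k=G_{\Sigma_k}(F_k)_\#,\qquad S=T_m\cdots T_2,$$

with $S$ the identity if $m=1$. These operators are bounded and injective. For $\rho\in H^1\setminus\{0\}$, set

$$\Lambda(\rho)=1+\frac{\|\nabla\rho\|^2}{\|\rho\|^2}.$$

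**Lemma 1.** *There are $C,\kappa>0$ such that*

(i). *$\|S\rho\|\ge e^{-C\Lambda(\rho)}\|\rho\|$ for all $\rho\in H^1\setminus\{0\}$;*

(ii). *if $m\ge2$, then $\|T_2\rho\|\le C\|S\rho\|^\kappa$ whenever $\|\rho\|\le1$.*

*Proof.* First consider one step $T=G_\Sigma F_\#$. Put $\nu=F_\#\rho$ and $u=\rho\circ F^{-1}$. Then

$$\int\nu\bar u=\|\rho\|^2,\qquad \|\nu\|+\|u\|\le C\|\rho\|,\qquad\|\nabla u\|\le C\|\nabla\rho\|.$$

Let $\Pi_R$ be the Fourier projection on $\{|\xi|\le R\}$. Splitting the integral into low and high frequencies gives

$$\|\rho\|^2\le C_0\|\Pi_R\nu\|\,\|\rho\|+C_0R^{-1}\|\rho\|\,\|\nabla\rho\|.$$

With $R=2C_0\sqrt{\Lambda(\rho)}$ we get $\|\Pi_R\nu\|\ge\|\rho\|/(2C_0)$. The Fourier multiplier of $G_\Sigma$ is at least $e^{-CR^2}$ on $\{|\xi|\le R\}$, so

$$\|T\rho\|\ge e^{-C\Lambda(\rho)}\|\rho\|. \tag{4}$$

Next let $\lambda$ be the smallest eigenvalue of $\Sigma$, and let $\rho\in L^2\setminus\{0\}$. Jensen's inequality for the probability density proportional to $|\widehat{T\rho}|^2$ gives $e^{\lambda(\Lambda(T\rho)-1)}\le\|\nu\|^2/\|T\rho\|^2$. Hence

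$$\Lambda(T\rho)\le C\left(1+\ln^+\frac{\|\rho\|}{\|T\rho\|}\right). \tag{5}$$

By (4) and (5), $\Lambda(T\rho)\le C\Lambda(\rho)$. Therefore (4) can be iterated, which proves (i).

For (ii), let $\rho\ne0$ and $s=\|T_2\rho\|$, so that $0<s\le C$. By (5), $\Lambda(T_2\rho)\le C(1+\ln^+(1/s))$. Applying (i) to $T_m\cdots T_3$ gives $\|S\rho\|\ge cs^{1+C}$. □

### 3.2 Identification of the First Step

Let $\mathcal A$ be the class of entire functions on $\mathbf C^d$ satisfying $|u(z)|\le Ce^{C|z|^2}$ for some $C$. Set

$$\gamma_z=g_{\Sigma_1}(\cdot-z),\qquad r(z)=S\gamma_z,\qquad z\in\mathbf C^d.$$

The map $r$ is entire with values in $L^2$, and

$$\|r(z)\|\le Ce^{C|z|^2},\qquad q(x,\cdot)=r(F_1(x)). \tag{6}$$

**Lemma 2.** *Let $u\in\mathcal A$ and $z_0\in\mathbf R^d$. There are $f_n\in L^2$, $n\ge1$, with $\|f_n\|\le C^n$, such that $u_n(z)=\int r(z)f_n$ has the same Taylor polynomial of degree $n$ at $z_0$ as $u$.*

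*Proof.* Consider the finite-dimensional space of functions

$$\rho=\sum_{|\alpha|\le n}c_\alpha\,\partial_z^\alpha\gamma_z\big|_{z=z_0}. \tag{7}$$

By Lemma 7 in the Appendix, $\Lambda(\rho)\le Cn$ and $\alpha!\,|c_\alpha|\le C^nn^{|\alpha|/2}\|\rho\|$. Cauchy's estimate on the polydisc of radius $\sqrt n$ gives $|\partial^\alpha u(z_0)|\le\alpha!\,C^nn^{-|\alpha|/2}$. Together with Lemma 1 (i), these bounds yield

$$\Big|\sum_{|\alpha|\le n}c_\alpha\partial^\alpha u(z_0)\Big|\le C_1^n\|\rho\|\le C_2^n\|S\rho\|.$$

The sum is thus a linear functional of $S\rho$ with norm at most $C_2^n$. Represent it as $\int(S\rho)f_n$ with $\|f_n\|\le C_2^n$. Taking a single term in (7) gives $\partial^\alpha u_n(z_0)=\partial^\alpha u(z_0)$ for $|\alpha|\le n$. □

*Proof of Theorem 1.* Define $r'(z)$ by applying the later steps of $\mathcal X'$ to the complex measure $g_{\Sigma_1'}(y-z)dy$. Markov kernels contract total variation, and a Gaussian convolution maps finite measures boundedly into $L^2$. So $r'$ is also entire and satisfies the analogue of (6).

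The map $r\circ F_1$ is injective and equals $r'\circ F_1'$ on $O$. Hence $F_1'$ is injective on $O$. By invariance of domain, $U=F_1'(O)$ is open and $\Psi=F_1\circ(F_1'|_O)^{-1}$ is continuous and injective on $U$. We have

$$r'(z)=r(\Psi(z)),\qquad z\in U.$$

It suffices to show that $\Psi$ is affine. Fix $z_1\in U$ and put $z_0=\Psi(z_1)$. For $u\in\mathcal A$, take $f_n,u_n$ from Lemma 2 and set $v_n(z)=\int r'(z)f_n$. Then $v_n$ is entire and

$$v_n=u_n\circ\Psi\ \text{ on }U,\qquad |u_n(z)|+|v_n(z)|\le C^ne^{C|z|^2}. \tag{8}$$

Apply this first with $n=1$ and $u$ each coordinate function. It shows that $\Psi(z)-z_0+O(|\Psi(z)-z_0|^2)=O(|z-z_1|)$ as $z\to z_1$ in $U$. Since $\Psi$ is continuous,

$$|\Psi(z)-z_0|=O(|z-z_1|). \tag{9}$$

Now let $u\in\mathcal A$ be arbitrary. The function $u_{n+1}-u_n$ vanishes to order $n+1$ at $z_0$. By (8) and (9), the entire function $v_{n+1}-v_n$ vanishes to order $n+1$ at $z_1$. It is bounded by $M^n$ on the complex ball of radius $\sqrt n$ about $z_1$, for some constant $M\ge1$. The Schwarz lemma gives

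$$|v_{n+1}(z)-v_n(z)|\le M^n\left(\frac{|z-z_1|}{\sqrt n}\right)^{n+1}\le2^{-n}\qquad\text{if }n\ge4M^2|z-z_1|^2.$$

So $v_n$ converges locally uniformly to an entire function $v$. Taking $n=\lfloor4M^2|z-z_1|^2\rfloor+1$ in (8), we obtain

$$|v(z)|\le|v_n(z)|+1\le Ce^{C|z|^2}.$$

The same argument shows that $u_n$ converges locally uniformly. Its limit has the Taylor series of $u$ at $z_0$, so it is $u$. We have proved that

$$u\circ\Psi\ \text{ extends to an element of }\mathcal A\ \text{ for every }u\in\mathcal A.$$

Taking coordinate functions, each component $\Psi_j$ extends to an entire function. Taking the exponential of the square of a coordinate and using the identity theorem, we get $\exp(\Psi_j^2)\in\mathcal A$. Thus $\mathrm{Re}\,\Psi_j^2\le C(1+|z|^2)$. The Borel-Carathéodory inequality gives $|\Psi_j|^2\le C(1+|z|^2)$, and $\Psi_j$ is affine by Liouville's theorem. □

### 3.3 Identification of the Noise and of the Remaining Steps

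**Lemma 3.** *Let $\mathcal X,\mathcal X'$ be bi-Lipschitz chains with $q=q'$ and $F_1=F_1'$. Then*

$$SG_{\Sigma_1}=S'G_{\Sigma_1'}\quad\text{on }L^2. \tag{10}$$

*If $m\ge2$ and $F_2$ is strongly nonlinear, then $\Sigma_1'\le\Sigma_1$.*

*Proof.* We have $r(z)=r'(z)$ for all real $z$. Integrating against compactly supported continuous functions, which are dense in $L^2$, gives (10).

Suppose that $H=\Sigma_1'-\Sigma_1$ has a positive eigenvalue. Then there are an open cone $\mathcal C$ and $c,\epsilon>0$ such that

$$\eta\cdot H\eta\ge c|\xi|^2\qquad\text{if }\xi\in\mathcal C,\ |\eta-\xi|\le\epsilon|\xi|.$$

Let $Z$ be a non-degenerate Gaussian vector with density $\varphi$. For $\xi\in\mathcal C$ put $\rho_\xi(x)=e^{i\xi\cdot x}\varphi(x)$. Write $\rho_\xi=\rho^1+\rho^2$, where $\rho^1$ is the Fourier projection on the ball $|\eta-\xi|\le\epsilon|\xi|$. Then $\|\rho^2\|\le Ce^{-c|\xi|^2}$.

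Since $\rho^1$ has compact spectrum, $\rho^1=G_{\Sigma_1}f$ for some $f\in L^2$. By (10), $S\rho^1=S'G_{\Sigma_1'}f$. The Fourier transform of $G_{\Sigma_1'}f$ is $e^{-\eta\cdot H\eta/2}\widehat{\rho^1}(\eta)$. Consequently $\|S\rho_\xi\|\le Ce^{-c|\xi|^2}$.

Let $\chi$ be the function associated with $F_2$ and $Z$. Plancherel's theorem and Lemma 1 (ii) give

$$\int|\chi(\xi,\zeta)|^2e^{-\zeta\cdot\Sigma_2\zeta}d\zeta=(2\pi)^d\|T_2\rho_\xi\|^2\le Ce^{-c|\xi|^2}.$$

The functions $\chi(\xi,\cdot)$ are bounded and Lipschitz uniformly in $\xi$, so

$$\sup_{|\zeta|\le R}|\chi(\xi,\zeta)|^{d+2}\le C\int_{|\zeta|\le R+1}|\chi(\xi,\zeta)|^2d\zeta.$$

This proves (3). Hence $F_2$ is degenerate, a contradiction. □

*Proof of Theorem 2.* We use induction on $m+m'$, and we may assume $m\le m'$. If $m'=1$, it suffices to compare the means and covariances of two Gaussian laws.

Let $m'\ge2$. By Theorem 1, $F_1'=\Phi_1\circ F_1$. In case (b), $(B_1-I)F_1(x)=o(|x|)$, so $B_1=I$. In both cases, replacing $X_1'$ by $\Phi_1^{-1}(X_1')$ gives an equivalent chain which still satisfies the hypothesis. So we may assume $F_1'=F_1$.

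In case (a), Lemma 3 with the chains interchanged gives $\Sigma_1\le\Sigma_1'$. The operator $G_{\Sigma_1}$ has dense range. If $m=1$, then (10) would make $S'G_{\Sigma_1'-\Sigma_1}$ the identity. This is impossible because the range of $S'$ consists of smooth functions. Hence $m\ge2$, and Lemma 3 also gives $\Sigma_1'\le\Sigma_1$.

In both cases we now have $m\ge2$ and $\Sigma_1=\Sigma_1'$. By (10), $S=S'$. The chains obtained by deleting the first step therefore have the same transition density, and the induction hypothesis applies to them. □

## 4 The Euler-Maruyama Approximation

Consider

$$dX_t=b(X_t)dt+\sigma dW_t,$$

where $b$ is Lipschitz and $a=\sigma\sigma^T$ is a constant positive definite matrix. Let $m\ge2$ and $\delta=\Delta/m$. The Euler-Maruyama approximation consists of $m$ steps with

$$F=\mathrm{id}+\delta b,\qquad\Sigma=\delta a.$$

We denote its transition density by $\tilde p^{\,m}_{b,a}$. Note that $F$ is strongly nonlinear if and only if $b$ is.

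Let $\mathbb S_m=\{\lambda\ne0:|\arg\lambda|<\pi/m\}$. We call $b$ *$m$-admissible* if $\delta\,\mathrm{Lip}(b)<1$ and every matrix in the closed convex hull of the Jacobian matrices of $F$ has its spectrum in $\mathbb S_m$. In that case $F$ is bi-Lipschitz. Each of the following conditions implies admissibility:

$$\Delta\,\mathrm{Lip}(b)<m\sin(\pi/m), \tag{11}$$

$$b\text{ is a gradient and }\Delta\,\mathrm{Lip}(b)<m. \tag{12}$$

Under (11) the eigenvalues lie in the disc $|\lambda-1|<\sin(\pi/m)$, and under (12) they are positive.

### 4.1 Identifiability for a Fixed Number of Steps

**Theorem 3.** *Let $b,b'$ be $m$-admissible, and let $b$ be strongly nonlinear or asymptotically linear. If $\tilde p^{\,m}_{b,a}=\tilde p^{\,m}_{b',a'}$, then $b=b'$ and $a=a'$.*

For $d=1$, Proposition 1 shows that this covers all Lipschitz drifts with $\Delta\,\mathrm{Lip}(b)<m$. The proof uses three elementary lemmas.

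**Lemma 4.** *A matrix $A$ with spectrum in $\mathbb S_m$ is the only $m$-th root of $A^m$ with this property, and it is a polynomial in $A^m$. Moreover, the following linear maps are injective:*

$$x\mapsto\sum_{j=0}^{m-1}A^jx,\qquad M\mapsto\sum_{j=0}^{m-1}A^jM(A^T)^j,\qquad M\mapsto\sum_{j=0}^{m-1}A^jMA^{-j}.$$

*Proof.* By the holomorphic functional calculus, $A$ is the principal $m$-th root of $A^m$. The eigenvalues of the three maps are $\sum_{j<m}\tau^j$, where $\tau$ is an eigenvalue of $A$, or a product or quotient of two eigenvalues. Since $|\arg\tau|<2\pi/m$, these sums do not vanish. □

**Lemma 5.** *Suppose that $F_k(x)=A_kx+o(|x|)$ for all $k$. Then $q$ determines $A_m\cdots A_1$ and the covariance $\Gamma$ of the final state of the linear chain $(A_k,\Sigma_k)_{k\le m}$.*

*Proof.* Run both chains from $x$ with the same noise $\varepsilon=(\varepsilon_k)$. For every $\epsilon>0$, their final states differ by at most $\epsilon(|x|+|\varepsilon|)+C_\epsilon$. Taking expectations, after a shift of the Gaussian mean for the second formula, gives

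$$E_x[X_m]=A_m\cdots A_1x+o(|x|),\qquad\ln E_0[e^{\eta\cdot X_m}]=\tfrac12\eta\cdot\Gamma\eta+o(|\eta|^2).\qquad□$$

**Lemma 6.** *Let $F,F'$ be Lipschitz and $\Sigma>0$. There are matrices $\bar A,\bar A'$ in the closed convex hulls of their Jacobian matrices, equal if $F=F'$, with the following properties.*

(i). *If $F'\circ\Phi_1=\Phi_2\circ F$ for $\Sigma$-isometries $\Phi_1,\Phi_2$, then $\bar A'B_1=B_2\bar A$.*

(ii). *If $F(x+y)-F(x)=y'$ for all $x$, then $y'=\bar Ay$.*

(iii). *If $F(x)=Ax+o(|x|)$, then $\bar A=A$, and likewise for $F'$.*

*Proof.* Take limits, along a common sequence $R\to\infty$, of the averages of $DF$ and $DF'$ over $\{x\cdot\Sigma^{-1}x\le R^2\}$. The limits do not change when these ellipsoids are translated by a fixed vector. A $\Sigma$-isometry preserves volume and maps the ellipsoids to such translates. So (i) follows by differentiating and averaging. For (ii), average $\int_0^1DF(x+ty)y\,dt$. Part (iii) follows from the divergence theorem. □

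*Proof of Theorem 3.* We first show that $\Sigma=\Sigma'$ and that (2) holds with $\Sigma$-isometries. If $b$ is strongly nonlinear, this is Corollary 1. If $F(x)=Ax+o(|x|)$, Theorem 1 shows that $F'(x)=A'x+o(|x|)$ for some $A'$. Both matrices have spectrum in $\mathbb S_m$ by Lemma 6 (iii). Lemmas 5 and 4 give $A=A'$ and then $\Sigma=\Sigma'$, so Theorem 2 (b) applies.

By Lemma 6 (i), $\bar A'B_{k-1}=B_k\bar A$, that is, $B_k=\bar A'^k\bar A^{-k}$. Since $B_m=I$, Lemma 4 gives $\bar A'=\bar A$. Thus $\Phi_k(x)=x+y_k$ for some vectors $y_k$, and $F'=F+y_1$. Now (2) reads

$$F(x+y_{k-1})+y_1=F(x)+y_k.$$

By Lemma 6 (ii), $y_k=\bar Ay_{k-1}+y_1$. Hence $0=y_m=\sum_{j<m}\bar A^jy_1$, and Lemma 4 gives $y_1=0$. □

*Remark 2.* (i). For $d\ge2$, the constant in (11) cannot be increased. Identify $\mathbf R^2$ with $\mathbf C$, and take $a=I$ and

$$F_\pm(x)=(\cos(\pi/m)+\epsilon)e^{\pm i\pi/m}x.$$

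The two $m$-step densities coincide, and $\mathrm{Lip}(F_\pm-\mathrm{id})=(\sin^2(\pi/m)+\epsilon^2)^{1/2}$. For $d>2$, add independent coordinates without drift.

(ii). A restriction on the step is needed even for the scalar OU process $b(x)=-\theta x$. For even $m$, the two values $\theta=(1\pm\epsilon)/\delta$ give the same density.

(iii). For $d\ge2$, if $b$ is degenerate and not asymptotically linear, we obtain only the conclusion of Theorem 1. It confines the possible $b'$ to a finite-dimensional family.

### 4.2 About Assumption (A) (4)

Let $a$ be known, let $\Theta\subset\mathbf R^p$ be compact and convex, and let $\theta_0$ be an interior point.

**Assumption (B):**

**(1). (Regularity)** The map $(\theta,x)\mapsto b_\theta(x)$ is $C^1$. The functions $b_\theta$ and $\partial_\theta b_\theta$ are Lipschitz in $x$, uniformly in $\theta$.

**(2). (Parametrization)** $b_\theta\ne b_{\theta_0}$ for $\theta\ne\theta_0$, and $v\cdot\partial_\theta b_{\theta_0}\not\equiv0$ for every $v\in\mathbf R^p\setminus\{0\}$.

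**(3). (True drift)** $b_{\theta_0}$ is strongly nonlinear or asymptotically linear.

Let $\mathcal M$ be the set of $m\ge2$ for which all $b_\theta$ are $m$-admissible. Write $\phi_m(\theta,x,\eta)$ for the characteristic function of $\tilde p^{\,m}_{b_\theta,a}(x,\cdot)$. We first prove an infinitesimal version of Theorem 3.

**Proposition 2.** *Under Assumption (B), let $m\in\mathcal M$ and $v\ne0$. Then $v\cdot\partial_\theta\phi_m(\theta_0,x,\eta)\ne0$ for some $x,\eta$.*

*Proof.* Suppose the contrary. A dot denotes the derivative at $\theta_0$ in the direction $v$. Let $F=\mathrm{id}+\delta b_{\theta_0}$, and let $w=\dot F\circ F^{-1}$, which is a Lipschitz vector field. We show that $w=0$, contradicting (B) (2).

On functions of polynomial growth, define

$$Kf=f\circ F,\quad G=G_\Sigma,\quad Q=KG,\quad P=Q^m,\quad\widetilde P=(GK)^m,\quad V=w\cdot\nabla.$$

Differentiating under the Gaussian integrals gives

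$$\dot Q=KVG,\qquad\dot P=\sum_{k=1}^mQ^{k-1}\dot QQ^{m-k}.$$

The finite signed measures $\dot P(x,\cdot)$ have zero Fourier transform, so $\dot P=0$.

*Step 1: the flow of $w$ commutes with $\widetilde P$.* We have

$$0=Q\dot P-\dot PQ=P\dot Q-\dot QP=K(\widetilde PV-V\widetilde P)G.$$

Since $F$ is onto, $\widetilde PVu(z)=V\widetilde Pu(z)$ for all $u(y)=e^{i\eta\cdot y}$. For fixed $z$, Fourier inversion extends this identity to $u\in C_c^\infty$. As $\widetilde P(z,\cdot)$ has a density, mollification extends it to compactly supported Lipschitz functions.

Let $\tau_s$ be the flow of $w$, which is bi-Lipschitz. For $u\in C_c^\infty$, the function $u_s=u\circ\tau_s$ satisfies $\partial_su_s=Vu_s$ almost everywhere. Therefore $s\mapsto(\widetilde Pu_s)(\tau_{-s}z)$ has zero derivative, and

$$\widetilde P(u\circ\tau_s)=(\widetilde Pu)\circ\tau_s.$$

After adding one more noise, this says that the two chains of $m+1$ steps with maps

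$$(\mathrm{id},F,\dots,F,\tau_s\circ F)\qquad\text{and}\qquad(\tau_s,F,\dots,F,F), \tag{13}$$

and with all covariances equal to $\Sigma$, have the same transition density. By Theorem 1, $\tau_s$ is affine. Let $B$ be its linear part.

*Step 2: the chains (13) are affinely equivalent.* If $F$ is strongly nonlinear, apply Theorem 2 (a). If $F(x)=Ax+o(|x|)$, Lemma 5 gives $BA^m=A^mB$, so $BA=AB$ by Lemma 4. Equality of the covariances in Lemma 5 then reads

$$\sum_{j=1}^mA^j(\Sigma-B\Sigma B^T)(A^T)^j=0.$$

Hence $B\Sigma B^T=\Sigma$. Replace $X_k$ by $BX_k$ for $1\le k\le m$ in the first chain, and apply Theorem 2 (b).

*Step 3: conclusion.* By (2), the maps $\Phi_k(s)=F^{k-1}\circ\tau_s\circ F^{1-k}$, $1\le k\le m$, are $\Sigma$-isometries. For each $k$ they form a continuous one-parameter group. Write its generator as $w_k(x)=M_kx+y_k$ and put $V_k=w_k\cdot\nabla$. Note that $w_1=w$.

Composition with a $\Sigma$-isometry commutes with $G$, and $F\circ\Phi_k(s)=\Phi_{k+1}(s)\circ F$. Differentiating in $s$ gives $\dot Q=QV_1$ and $V_kQ=QV_{k+1}$ for $k<m$. Hence

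$$0=\dot P=P(V_1+\dots+V_m).$$

The operator $P$ is injective on continuous functions of polynomial growth. Applying the identity to the coordinate functions gives $\sum_kw_k=0$. By Lemma 6 (i), $M_k=\bar A^{k-1}M_1\bar A^{1-k}$, so all $M_k$ vanish by Lemma 4. By Lemma 6 (ii), $y_k=\bar A^{k-1}y_1$, so $y_1=0$ by Lemma 4. Thus $w=0$. □

As in [9], let $\bar p_\theta^{\,m,h}(x,\cdot)$ be the Euler-Maruyama density convolved with $N(0,h^2I)$, and let $p_\theta$ be the exact transition density. Fix a probability measure $\mu$ with full support and finite second moment, and set

$$\mathrm d(q,q')^2=\int\left(\int|q(x,y)-q'(x,y)|\,dy\right)^2\mu(dx).$$

**Theorem 4.** *Under Assumption (B), for each $m\in\mathcal M$ there is $c_m>0$ such that*

$$\mathrm d\big(\bar p_\theta^{\,m,h},\bar p_{\theta_0}^{\,m,h}\big)\ge c_m|\theta-\theta_0|,\qquad\theta\in\Theta,\ h\in[0,1]. \tag{14}$$

*If moreover $\mathrm d(p_\theta,p_{\theta_0})\ge c|\theta-\theta_0|$ on $\Theta$ for some $c>0$, then $c_m$ can be chosen independently of $m\in\mathcal M$.*

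*Proof.* Let $\phi_\infty$ be the characteristic function of $p_\theta(x,\cdot)$. Along a fixed Brownian path, the scheme and its $\theta$-derivative converge to those of the diffusion, uniformly in $\theta$, by Gronwall's lemma. They are bounded by $C(1+|x|+\sup_{t\le\Delta}|W_t|)$. Thus $\phi_m$ and $\partial_\theta\phi_m$ are jointly continuous in $(m,\theta,x)$, including at $m=\infty$.

If one of the assertions fails, there are $m_n,h_n$ and $\theta_n\ne\theta_0$ for which the left side of (14) is $o(t_n)$, where $t_n=|\theta_n-\theta_0|$. For the first assertion $m_n$ is constant. Along a subsequence,

$$m_n\to m_*\in\mathcal M\cup\{\infty\},\qquad\theta_n\to\theta_*,\qquad(\theta_n-\theta_0)/t_n\to v.$$

Smoothing multiplies characteristic functions by $e^{-h_n^2|\eta|^2/2}\ge e^{-|\eta|^2/2}$. By Fatou's lemma and continuity in $x$, one of the following holds identically in $(x,\eta)$:

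$$\theta_*\ne\theta_0\ \text{ and }\ \phi_{m_*}(\theta_*)=\phi_{m_*}(\theta_0),\qquad\text{or}\qquad\theta_*=\theta_0\ \text{ and }\ v\cdot\partial_\theta\phi_{m_*}(\theta_0)=0.$$

For finite $m_*$, this contradicts Theorem 3 or Proposition 2.

For $m_*=\infty$, the first alternative contradicts the hypothesis on $p_\theta$. In the second, fix $x$ and let $Z_n$ be the Girsanov density of the path law under $\theta_n$ with respect to $\theta_0$. Then

$$\frac{Z_n-1}{t_n}\longrightarrow J=\int_0^\Delta\sigma^{-1}(v\cdot\partial_\theta b_{\theta_0})(X_t)\cdot dW_t$$

in probability. Since $\sup_{t\le\Delta}|X_t|$ has Gaussian tails, $Z_n$ has bounded fourth moments for large $n$. Itô's isometry then bounds the quotient in $L^2$, so it converges in $L^1$.

We obtain $E[Je^{i\eta\cdot X_\Delta}]=0$ for all $\eta$, that is, $E[J\mid X_\Delta]=0$. Hence

$$t_n^{-1}\int|p_{\theta_n}(x,y)-p_{\theta_0}(x,y)|\,dy\to0.$$

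By Pinsker's inequality this quotient is at most $C(1+|x|)$. Dominated convergence gives $\mathrm d(p_{\theta_n},p_{\theta_0})=o(t_n)$, a contradiction. □

*Remark 3.* Assumption (A) (4) of [9] is stated for each starting point. Inequality (14) is its averaged form, which suffices for a quadratic lower bound on the Kullback-Leibler contrast. In this form, under Assumption (B) and for $m\in\mathcal M$, the condition on the approximations follows from the condition on the exact density. We make no claim about the other parts of Assumption (A).

### 4.3 Strong Consistency of the Bayesian Estimator

Finally, suppose that the data come from the Euler-Maruyama chain itself, that is, from a nonlinear autoregression observed every $m$ steps. Let $\Theta$ be a compact metric space. Let $\theta\mapsto(b_\theta,a_\theta)$ be injective and continuous for locally uniform convergence, with every $b_\theta$ $m$-admissible. For example, if $\Delta L<m\sin(\pi/m)$, then $\Theta$ may be the infinite-dimensional set

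$$\{(b,a):\ \mathrm{Lip}(b)\le L,\ |b(0)|\le M,\ M^{-1}I\le a\le MI\}.$$

Write $q_\theta=\tilde p^{\,m}_{b_\theta,a_\theta}$. For a prior $\pi$, set

$$E_N[f]=\frac{\int f(\theta)\prod_{i=1}^Nq_\theta(Y_{i-1},Y_i)\,\pi(d\theta)}{\int\prod_{i=1}^Nq_\theta(Y_{i-1},Y_i)\,\pi(d\theta)}.$$

**Theorem 5.** *Let $(Y_i)$ be a stationary Markov chain with transition density $q_{\theta_0}$ and $E|Y_0|^2<\infty$. Assume that $b_{\theta_0}$ is strongly nonlinear or asymptotically linear, and that $\theta_0$ lies in the support of $\pi$. Then $E_N[f]\to f(\theta_0)$ a.s. for every $f\in C(\Theta)$.*

*Proof.* We have $q_\theta(x,y)=E_x[g_\Sigma(y-F(X_{m-1}))]$. This is continuous and bounded in $(\theta,x,y)$. Jensen's inequality gives a lower bound, so that

$$|\ln q_\theta(x,y)|\le C(1+|x|^2+|y|^2).$$

Since $q_{\theta_0}>0$, the chain is ergodic and $Y_0$ has a positive density. The ergodic theorem in $C(\Theta)$ shows that, almost surely,

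$$\frac1N\sum_{i=1}^N\ln q_\theta(Y_{i-1},Y_i)\longrightarrow E[\ln q_\theta(Y_0,Y_1)]$$

uniformly in $\theta$. By Theorem 3, the continuous limit has its only maximum at $\theta_0$. Every neighborhood of $\theta_0$ has positive prior mass, so the posterior mass outside any such neighborhood tends to zero. □

## 5 Appendix

### 5.1 Estimates for Hermite Functions

**Lemma 7.** *For $n\ge1$ and $\rho$ of the form (7), we have $\|\nabla\rho\|^2\le Cn\|\rho\|^2$ and $\alpha!\,|c_\alpha|\le C^nn^{|\alpha|/2}\|\rho\|$.*

*Proof.* The Fourier transform of $\rho$ is $e^{-i\xi\cdot z_0}P(\xi)e^{-\xi\cdot\Sigma_1\xi/2}$, where $P(\xi)=\sum c_\alpha(-i\xi)^\alpha$. Let $\|\cdot\|_*$ be the norm of $L^2(e^{-\xi\cdot\Sigma_1\xi}d\xi)$. Every polynomial of degree at most $n$ satisfies

$$\|\xi_jP\|_*+\|\partial_jP\|_*\le C\sqrt n\,\|P\|_*,\qquad|P(0)|\le C(n+1)^{d/2}\|P\|_*.$$

To see this, reduce to $\Sigma_1=I$ by a linear change of variables and expand in orthonormal Hermite polynomials. In one variable these satisfy

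$$h_k'=\sqrt{2k}\,h_{k-1},\qquad\xi h_k=\sqrt{k/2}\,h_{k-1}+\sqrt{(k+1)/2}\,h_{k+1},\qquad|h_k(0)|\le1.$$

The bound on $\xi_jP$ gives the first assertion. The other two bounds give the second, since $\alpha!\,|c_\alpha|=|\partial^\alpha P(0)|$. □

### 5.2 Proof of Proposition 1

Take $Z$ standard normal, with density $g$. The second $\zeta$-derivatives of $\chi$ are uniformly bounded, so Taylor's formula gives

$$\left|E[e^{i\xi\cdot Z}F(Z)]\right|^2=|\nabla_\zeta\chi(\xi,0)|^2\le C\sup_{|\zeta|\le1}|\chi(\xi,\zeta)|. \tag{15}$$

By complex conjugation, if (3) holds on $\mathcal C$, it also holds on $-\mathcal C$.

(i). Suppose that $d=1$ and $F$ is degenerate. The Fourier transforms of $e^{\pm iF}g$ have Gaussian decay, so $e^{\pm iF}$ extend to elements of $\mathcal A$. Their product is $1$. Hence $e^{iF}=e^H$ for an entire function $H$ with $\mathrm{Re}\,H\le C(1+|z|^2)$, and $H$ is a polynomial. By continuity, $F+iH$ is constant on $\mathbf R$. Thus $F$ is a Lipschitz polynomial, so it is affine.

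(ii). There is a countable family of open cones such that every non-empty open cone contains one of them. If the claim fails, two different maps $F+t\psi$ and $F+t'\psi$ satisfy (3) on a common cone $\mathcal C$. By (15) and subtraction, $\widehat{\psi g}$ has Gaussian decay on $\mathcal C\cup(-\mathcal C)$.

For $\omega\in\mathcal C\setminus\{0\}$, the image of the measure $\psi g\,dx$ under $x\mapsto\omega\cdot x$ therefore has an entire density. It also has compact support, so it is zero. The analytic function $\widehat{\psi g}$ thus vanishes on $\mathcal C$, which forces $\psi=0$.

(iii). By affine invariance we may take $F=\psi$. Then $\chi(\xi,\zeta)=\prod_j\chi_j(\xi_j,\zeta_j)$. Every open cone contains a ray with all coordinates non-zero. So it suffices to prove that

$$\sup_{|\zeta|\le1}|\chi_j(t,\zeta)|\ge e^{-o(t^2)}\qquad\text{as }|t|\to\infty. \tag{16}$$

By conjugation, one sign of $t$ is enough.

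For $\tanh$, move the contour to $\mathrm{Im}\,z=\pi$. For $|\cdot|$, integrate by parts twice. As $t\to+\infty$, this gives

$$E[e^{itZ}\tanh Z]=2\pi i\,g(i\pi/2)e^{-\pi t/2}+O(e^{-\pi t}),\qquad E[e^{itZ}|Z|]\sim-2g(0)t^{-2}.$$

In both cases (16) follows from (15).

For $\sin$, the Bessel expansion gives

$$\chi_j(-t,1)=\sum_{k\in\mathbf Z}J_k(1)e^{-(t-k)^2/2}.$$

For $k\ge0$ we have $J_k(1)\ge\frac34\,2^{-k}/k!$, while the terms with $k<0$ contribute $O(e^{-t^2/2})$. The term $k=\lfloor t\rfloor$ gives the lower bound $e^{-Ct\ln t}$ for large $t$, which proves (16). □

## References

1. S. Agmon, L. Nirenberg, *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math., 20, pp.207–229, 1967.
2. J.A. Cano, M. Kessler, D. Salmerón, *Approximation of the posterior density for diffusion processes*, Statist. Probab. Lett., 76, pp.39–44, 2006.
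3. O. Elerian, S. Chib, N. Shephard, *Likelihood inference for discretely observed nonlinear diffusions*, Econometrica, 69, pp.959–993, 2001.
4. C. Fefferman, *Reconstructing a neural net from its output*, Rev. Mat. Iberoamericana, 10, pp.507–555, 1994.
5. M. Gong, K. Zhang, B. Schölkopf, D. Tao, P. Geiger, *Discovering temporal causal relations from subsampled data*, Proceedings of ICML, PMLR 37, 2015.
6. L.P. Hansen, T.J. Sargent, *The dimensionality of the aliasing problem in models with rational spectral densities*, Econometrica, 51, pp.377–387, 1983.
7. L.P. Hansen, J.A. Scheinkman, *Back to the future: generating moment implications for continuous-time Markov processes*, Econometrica, 63, pp.767–804, 1995.
8. I. Khemakhem, D.P. Kingma, R.P. Monti, A. Hyvärinen, *Variational autoencoders and nonlinear ICA: a unifying framework*, Proceedings of AISTATS, PMLR 108, 2020.
9. A. Kohatsu-Higa, N. Vayatis, K. Yasuda, *Strong consistency of the Bayesian estimator for the Ornstein-Uhlenbeck process*, in Inspired by Finance, Springer, 2014.
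10. A. Kohatsu-Higa, N. Vayatis, K. Yasuda, *Tuning of a Bayesian estimator under discrete time observations and unknown transition density*, Theory Stoch. Process., 23(39), no. 1, pp.18–52, 2018.
11. G. Lebeau, L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20, pp.335–356, 1995.
12. R. Nickl, *Consistent inference for diffusions from low frequency measurements*, Ann. Statist., 52, 2024; arXiv:2210.13008.
13. A.R. Pedersen, *A new approach to maximum likelihood estimation for stochastic differential equations based on discrete observations*, Scand. J. Statist., 22, pp.55–71, 1995.
14. P.C.B. Phillips, *The problem of identification in finite parameter continuous time models*, J. Econometrics, 1, pp.351–362, 1973.
15. A. Tank, E.B. Fox, A. Shojaie, *Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series*, Biometrika, 106, pp.433–452, 2019.
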